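\documentclass[a4paper,12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\res}{\mathcal R}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Proximal Proof of the \\ Splitting--Newton Correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pereira and Goulart showed that barrier splitting and an implicit interior-point method take closely related steps on a convex conic quadratic program. When the splitting metric equals the barrier Hessian, the primal corrections agree and the Newton correction of the Moreau slack is twice the splitting correction. Their proof derives a block matrix for each method, factors one through the other, and checks nonsingularity with a Schur complement. We give a proof that needs none of these steps. Newton's equations are the optimality conditions of the splitting subproblem with a displaced centre, and curvature matching makes the displacement zero. Existence, uniqueness and the factor of two follow together. The argument also covers nonsmooth objectives, bounds the gap between the two steps for any metric, and recovers the known local convergence rates.
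\end{abstract}

\begingroup\small\renewcommand{\contentsname}{\normalsize Contents}\tableofcontents\endgroup

\section{Introduction}

Our setting is the conic quadratic program
\begin{equation}
 \begin{aligned}
 \min_{x,s}\quad &f(x):=\tfrac12x^\top Px+q^\top x\\
 \text{subject to}\quad &Ax+s=b,\quad s\in K,
 \end{aligned}
 \tag{P}\label{eq:program}
\end{equation}
with $x\in\R^n$, $P\succeq0$, and a closed convex proper cone $K\subseteq\R^m$.

Replacing the cone constraint by a barrier gives a smooth subproblem, which can be solved by operator splitting or by Newton's method. Pereira and Goulart~\cite{pereira2026} compare the two in a coordinate they call the \emph{Moreau slack}, which encodes both a slack and its multiplier. Their main result~\cite[Prop.~1]{pereira2026} concerns a splitting metric equal to the current barrier Hessian. In that metric, a Douglas--Rachford splitting (DRS) step becomes a regularised Newton step once its Moreau-slack correction is doubled. The only proof we know of is theirs, which compares the coefficient matrices of the two methods.

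We prove the same statement, under the same hypotheses, without forming either matrix. DRS evaluates a proximal map at the reflected point $2s-v$, where $s$ is the slack and $v$ the Moreau slack. Newton's equations describe the same proximal map, evaluated at the linear prediction of the \emph{next} reflected point. Under curvature matching the reflected point has derivative zero, so the two evaluations coincide.

The argument draws on familiar ideas. Patrinos, Stella and Bemporad~\cite{patrinos2014} observed that, when the first function is smooth, DRS takes a forward--backward step from its first proximal point; see also~\cite{themelis2020}. Writing a Newton step as a proximal step in the Hessian metric is standard for proximal Newton methods~\cite{lee2014}, including those for barriers~\cite{trandinh2014}. Our proof carries these two viewpoints over to Newton's method in the Moreau slack. The link between curvature and the slope of the reflection underlies the metric selection of Giselsson and Boyd~\cite{giselsson2017}, and matching a parameter to a tangent slope is also an established device in wave digital circuit simulation~\cite{bernardini2021} and computational mechanics~\cite{ladeveze1999}. The coordinate itself is Minty's~\cite{minty1962}; Newton methods in such coordinates appear in~\cite{chua2013,arrizabalaga2026}, and barrier splitting in~\cite{lin2021}. The main proof assumes no result from these works.

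Section~\ref{sec:methods} defines the two corrections, and Section~\ref{sec:proof} proves the correspondence. Section~\ref{sec:consequences}, on which that proof does not depend, records three further uses of the argument.

\subsection{Notation}

For $Q\succ0$ we put $\|u\|_Q^2=u^\top Qu$. The derivative of a map $g$ is $Dg$, the subdifferential of a convex function $g$ is $\partial g$, and the spectral radius of a matrix $C$ is $\rho(C)$. Tildes mark the output of the splitting subproblem, hats mark Newton's linear predictions, and $+$ marks an updated iterate.

\section{Two corrections for one residual}
\label{sec:methods}

We recall the definitions of~\cite[Sec.~3]{pereira2026}. Fix $\mu>0$, matrices $M,R\succ0$, and a logarithmically homogeneous self-concordant barrier $F$ for $K$. In particular, $F$ is closed and convex, its domain is $\operatorname{int}K$, and it is $C^3$ there with positive-definite Hessian.

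\subsection{The Moreau slack}

A \emph{state} is a triple $(x,s,y)$ with $s\in\operatorname{int}K$ and $y=-\mu\nabla F(s)$. Its Moreau slack is
\begin{equation}
 v=s-R^{-1}y=s+\mu R^{-1}\nabla F(s).
 \label{eq:encode}
\end{equation}
For given $v\in\R^m$, equation~\eqref{eq:encode} says that $s$ is the unique minimiser of the closed strongly convex function $\mu F+\tfrac12\|\cdot-v\|_R^2$. Calling this minimiser $p(v)$, we recover the state by
\begin{equation}
 s=p(v),\qquad y=R(s-v).
 \label{eq:recover}
\end{equation}
Put $B=\mu\nabla^2F(s)$. The map $s\mapsto v$ in~\eqref{eq:encode} has the invertible derivative $I+R^{-1}B$. Its inverse $p$ is therefore $C^1$, and
\begin{equation}
 \Delta s=Dp(v)\Delta v
 \quad\Longleftrightarrow\quad
 \Delta v=(I+R^{-1}B)\Delta s.
 \label{eq:tangent}
\end{equation}
A state solves the barrier subproblem when it is a root of the residual
\begin{equation}
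 \res(x,v)=\begin{bmatrix}
 Px+q+A^\top R\bigl(p(v)-v\bigr)\\ Ax+p(v)-b
 \end{bmatrix}.
 \label{eq:residual}
\end{equation}

\subsection{Barrier splitting}

Let $\phi(\xi,\sigma)$ equal $f(\xi)$ if $A\xi+\sigma=b$, and $+\infty$ otherwise. Its proximal map in the metric $\diag(M,R)$ is
\begin{equation}
 \prox_\phi(x,w)=\underset{\xi,\sigma}{\arg\min}
 \bigl\{\phi(\xi,\sigma)+\tfrac12\|\xi-x\|_M^2+\tfrac12\|\sigma-w\|_R^2\bigr\}.
 \label{eq:prox}
\end{equation}
The minimiser exists and is unique by strong convexity. Substituting $\sigma=b-A\xi$ and setting the gradient to zero shows that $(\xi,\sigma)=\prox_\phi(x,w)$ if and only if
\begin{equation}
 P\xi+q+M(\xi-x)+A^\top R(w-\sigma)=0,\qquad A\xi+\sigma=b.
 \label{eq:optimality}
\end{equation}
The DRS correction at $(x,v)$ is defined by
\begin{equation}
 (\widetilde x,\widetilde s)=\prox_\phi(x,2s-v),\qquad
 (\Delta x_{\rm DR},\Delta v_{\rm DR})=(\widetilde x-x,\widetilde s-s).
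 \label{eq:drs}
\end{equation}

\subsection{Implicit Newton}

The Newton correction $(\Delta x_{\rm N},\Delta v_{\rm N})$ with primal regulariser $M$ is defined as a solution of
\begin{equation}
 \res(x,v)+D\res(x,v)\begin{bmatrix}\Delta x\\\Delta v\end{bmatrix}
 +\begin{bmatrix}M\Delta x\\0\end{bmatrix}=0.
 \label{eq:newton}
\end{equation}
Each method adds a multiple $\alpha$ of its correction to $(x,v)$ and then applies~\eqref{eq:recover}.

\section{A common proximal point}
\label{sec:proof}

\subsection{Matching the curvature}

The following statement is~\cite[Prop.~1]{pereira2026}.

\begin{proposition}[Exact curvature matching]
\label{prop:matching}
Let $\mu>0$ and $M\succ0$, and let $(x,s,y)$ be any state. Take $R=B=\mu\nabla^2F(s)$ and $v=s-R^{-1}y$, and keep $\mu$ and $R$ fixed during the step. Then~\eqref{eq:newton} has exactly one solution, namely
\begin{equation}
 \boxed{\Delta x_{\rm N}=\Delta x_{\rm DR},\qquad
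 \Delta v_{\rm N}=2\Delta v_{\rm DR}.}
 \label{eq:directions}
\end{equation}
For every common step length, Newton's method and DRS with its $v$-correction doubled recover the same next state.
\end{proposition}

\emph{Proof.} Given any $(\Delta x,\Delta v)$, put $\widehat x=x+\Delta x$, $\widehat v=v+\Delta v$ and $\widehat s=s+Dp(v)\Delta v$. The only nonlinear term in~\eqref{eq:residual} is $p(v)$, and linearisation replaces it by $\widehat s$. So~\eqref{eq:newton} reads
\begin{equation}
 P\widehat x+q+M(\widehat x-x)+A^\top R(\widehat s-\widehat v)=0,
 \qquad A\widehat x+\widehat s=b.
 \label{eq:linearised}
\end{equation}
This is~\eqref{eq:optimality} with $w=2\widehat s-\widehat v$, and is therefore equivalent to
\begin{equation}
 \boxed{(\widehat x,\widehat s)=\prox_\phi(x,2\widehat s-\widehat v).}
 \label{eq:key}
\end{equation}
Since $R=B$, relation~\eqref{eq:tangent} gives $\Delta v=2(\widehat s-s)$, that is, $2\widehat s-\widehat v=2s-v$. The right side of~\eqref{eq:key} is thus $(\widetilde x,\widetilde s)$, whatever the correction. Hence~\eqref{eq:newton} holds if and only if $\Delta x=\widetilde x-x$ and $\Delta v=2(\widetilde s-s)$, which is~\eqref{eq:directions}. Both updates then apply~\eqref{eq:recover} to the same point $(x+\alpha\Delta x_{\rm DR},\,v+2\alpha\Delta v_{\rm DR})$. \hfill$\square$

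\subsection{Comparing the two proofs}

The proof in~\cite{pereira2026} also starts from the optimality conditions~\eqref{eq:optimality} and the derivative~\eqref{eq:tangent}. It then takes four further steps. It rearranges~\eqref{eq:optimality} into a block system with right side $-\res$; assembles the block Jacobian of $\res$; factors the regularised Jacobian as the splitting matrix times $\diag(I,\tfrac12I)$; and proves both matrices nonsingular through their Schur complement~\cite[eqs.~(16), (19), (22)]{pereira2026}. Here the single substitution $w=2\widehat s-\widehat v$ replaces all four. Nonsingularity needs no separate argument, because the unknown has disappeared from the right side of~\eqref{eq:key}.

Although we did not need the splitting system, the statement in~\cite{pereira2026} refers to it, so we confirm that it defines the same correction. Setting $(\xi,\sigma,w)=(x+\Delta x,\,s+\Delta v,\,2s-v)$ in~\eqref{eq:optimality} gives
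\[
 (P+M)\Delta x-A^\top R\Delta v=-(Px+q+A^\top y),\qquad
 A\Delta x+\Delta v=-(Ax+s-b).
\]
This is~\cite[eq.~(16)]{pereira2026}, whose only solution is consequently~\eqref{eq:drs}.

\section{Consequences of the proximal identity}
\label{sec:consequences}

The derivation of~\eqref{eq:key} did not use $R=B$, and it used little about $\phi$. We exploit this freedom first in the objective and then in the metric.

\subsection{Which hypotheses matter?}

Let $\phi$ be any closed proper convex function on $\R^n\times\R^m$; for example, add an $\ell_1$ penalty or bounds on $x$ to~\eqref{eq:program}. The equation $\res=0$ becomes the inclusion $(0,R(p(v)-v))\in\partial\phi(x,p(v))$. Linearising only $p$, in the spirit of Josephy's Newton method~\cite{josephy1979}, and regularising as before gives
\[
 \bigl(M(x-\widehat x),\,R(\widehat s-\widehat v)\bigr)\in\partial\phi(\widehat x,\widehat s).
\]
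This is the optimality condition for~\eqref{eq:key}, and the rest of the proof is unchanged. So the correspondence persists when neither step is a linear solve and there are no matrices to compare.

Neither self-concordance nor logarithmic homogeneity entered the proof. Homogeneity does, however, simplify the matched step. Differentiating $\nabla F(ts)=t^{-1}\nabla F(s)$ at $t=1$ gives $Bs=y$, so the matched Moreau slack $v=s-B^{-1}y$ is always zero. With $R=B$, the common update is just
\[
 (\widetilde x,\widetilde s)=\prox_\phi(x,2s),\qquad
 x^+=x+\alpha(\widetilde x-x),\qquad
 s^+=p\bigl(2\alpha(\widetilde s-s)\bigr).
\]

\subsection{What if the metric is not matched?}

Return to~\eqref{eq:program}, and let $R\succ0$ be arbitrary. By~\eqref{eq:tangent}, $R(\widehat s-\widehat v)=y-B(\widehat s-s)$. As equations in $(\widehat x,\widehat s)$ at a given state, \eqref{eq:linearised} therefore does not depend on $R$, and Proposition~\ref{prop:matching} shows that the Newton correction still exists uniquely. Pereira and Goulart compute the defect of the doubled correction in Newton's equations~\cite[Sec.~4.3]{pereira2026}. Identity~\eqref{eq:key} bounds the distance between the corrections themselves, in terms of the reflection factor familiar from~\cite{giselsson2017}.

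\begin{proposition}[Inexact curvature matching]
\label{prop:mismatch}
At any state and for any $M,R\succ0$, let $\kappa<1$ be the largest value of $|1-t|/(1+t)$ over the eigenvalues $t$ of $R^{-1}B$. Then
\begin{equation}
 4\|\Delta x_{\rm N}-\Delta x_{\rm DR}\|_M^2
 +\|\Delta v_{\rm N}-2\Delta v_{\rm DR}\|_R^2
 \le\kappa^2\|\Delta v_{\rm N}\|_R^2.
 \label{eq:mismatch}
\end{equation}
\end{proposition}

\emph{Proof.} For a closed proper convex $\phi$, the map $2\prox_\phi-\operatorname{id}$ is nonexpansive in the norm defining the proximal map~\cite[Props.~4.4 and~12.28]{bauschke2017}. By~\eqref{eq:key} and~\eqref{eq:drs}, it sends
\[
 \begin{aligned}
 (x,2\widehat s-\widehat v)&\mapsto(x+2\Delta x_{\rm N},\,v+\Delta v_{\rm N}),\\
 (x,2s-v)&\mapsto(x+2\Delta x_{\rm DR},\,v+2\Delta v_{\rm DR}).
 \end{aligned}
\]
With $Q=R^{-1}B$, relation~\eqref{eq:tangent} shows that the inputs differ by $(0,(I-Q)(I+Q)^{-1}\Delta v_{\rm N})$. Since $Q$ is self-adjoint and positive definite in the $R$-inner product, this difference has norm at most $\kappa\|\Delta v_{\rm N}\|_R$. \hfill$\square$

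\subsection{What happens near a solution?}

The stationarity of the reflected point also explains the local rates in~\cite[Prop.~2]{pereira2026}. The closing spectral argument below is the one used there.

\begin{proposition}[Local rates]
\label{prop:local}
Let $(x_*,s_*,y_*)$ solve the barrier subproblem. Freeze $R=\mu\nabla^2F(s_*)$ and $M\succ0$, assume $H_0=P+A^\top RA\succ0$, and put $C=(H_0+M)^{-1}M$. For $\beta\in\{1,2\}$, the iteration $(x^+,v^+)=(x+\Delta x_{\rm DR},\,v+\beta\Delta v_{\rm DR})$ satisfies
\begin{equation}
 \begin{aligned}
 x^+-x_*&=C(x-x_*)+o(\varepsilon),\\
 s^+-s_*&=(1-\tfrac\beta2)(s-s_*)-\tfrac\beta2A(x^+-x_*)+o(\varepsilon),
 \end{aligned}
 \label{eq:local}
\end{equation}
where $\varepsilon=\|x-x_*\|+\|s-s_*\|$. It converges locally linearly, with spectral radius $\max\{\rho(C),1-\beta/2\}<1$. Unit-step Newton satisfies~\eqref{eq:local} with $\beta=2$.
\end{proposition}

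\emph{Proof.} Let $v_*$ encode the solution. By~\eqref{eq:tangent}, $Dp(v_*)=I/2$, so $w=2s-v$ equals $2s_*-v_*+o(\varepsilon)$. Conditions~\eqref{eq:optimality} give
\[
 (H_0+M)\widetilde x=Mx-q+A^\top R(b-w),\qquad \widetilde s=b-A\widetilde x,
\]
and $(\widetilde x,\widetilde s)=(x_*,s_*)$ at the solution. Together with $x^+=\widetilde x$ and $s^+-s=\tfrac\beta2(\widetilde s-s)+o(\varepsilon)$, this proves~\eqref{eq:local}.

For Newton's method, $\kappa\to0$ as $s\to s_*$. Inequality~\eqref{eq:mismatch} gives $(1-\kappa)\|\Delta v_{\rm N}\|_R\le2\|\Delta v_{\rm DR}\|_R=O(\varepsilon)$, and then shows that the Newton and doubled corrections differ by $o(\varepsilon)$.

The linear part of~\eqref{eq:local} is block triangular with diagonal blocks $C$ and $(1-\beta/2)I$, and $0\prec M\prec H_0+M$ gives $\rho(C)<1$. By Ostrowski's theorem~\cite[Sec.~10.1]{ortega2000}, an iteration converges locally linearly to a fixed point at which its derivative has spectral radius below one. \hfill$\square$

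\section{Conclusion}

In every metric, the regularised Newton step in the Moreau slack solves the splitting subproblem centred at its own prediction of the reflected point. Matching the barrier curvature makes that prediction equal to the current reflected point, so both methods compute the same pair $(\widetilde x,\widetilde s)$. DRS adds $\widetilde s-s$ to $v$, while Newton's method must add twice as much to leave $2s-v$ unchanged to first order. This is the factor of two found by Pereira and Goulart.

\end{document}
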